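\documentclass{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{Conjunctive Queries over Linear Existential Rules\\ with a Bounded Number of Transitive Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider entailment of conjunctive queries under linear tuple generating dependencies (TGDs) and transitivity. Feier, Gogacz and Murlak \cite{FGM} show Ackermann-hardness over binary signatures, using ontologies whose number of transitive predicates grows with the instance. We show that the ontology can be fixed, and we determine the complexity for $k$ transitive predicates up to an additive constant in the exponent. There is a constant $c$ such that, for every sufficiently large $k$, entailment is $\F_{\omega^{2k-c}}$-hard for one fixed binary ontology with $k$ transitive predicates, a fixed one-fact database, and path-shaped queries. For every $k\ge1$ the whole problem with $k$ transitive predicates is in $\F_{\omega^{2k}}$. For $k=1$ it is in \textsc{ExpTime}, which is optimal for unbounded arity.
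\end{abstract}

\section{Statement of the bounds}

By \cite{BBMR}, entailment under single-head linear TGDs and transitivity is in \textsc{ExpTime} if the query is atomic or the rules satisfy a safety condition. That condition always holds over a binary signature. By \cite{FGM}, allowing several atoms in a head makes the binary case Ackermann-hard. Their reduction compiles a lossy counter machine into the ontology, with new transitive predicates for every counter. It therefore gives no bound for a fixed ontology, or for a fixed number of transitive predicates.

A \emph{linear TGD} has one atom in its body, an existentially quantified conjunction of atoms in its head, and no constants. Variables may be repeated. An \emph{ontology} $\Ont$ is a finite set $\Sigma$ of linear TGDs together with a set of binary predicates declared transitive. We ask whether $D,\Ont\models Q$, over finite and infinite models, for a database $D$ and a Boolean conjunctive query $Q$. A query is \emph{path-shaped} if its atoms form a path between two constants, each atom pointing in either direction. We use the fast-growing classes $\F_\alpha$ and their reductions as in \cite{Sch}. The Ackermann class is $\F_\omega$, and $\F_\omega\subsetneq\F_{\omega^2}\subsetneq\cdots$. The (scattered) subword order is written $\sqsubseteq$.

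\begin{theorem}\label{main}
There is a constant $c$ for which the following hold.
\begin{enumerate}
\item[(a)] For every $k$ with $2k\ge c+2$ there are a one-fact database $D$ and an ontology $\Ont_k$ with $k$ transitive predicates such that deciding $D,\Ont_k\models Q$ for a given path-shaped $Q$ is $\F_{\omega^{2k-c}}$-hard. All predicates of $\Ont_k$ are binary, and all heads have at most two atoms.
\item[(b)] For every fixed $k\ge1$, deciding $D,\Ont\models Q$ for given $D$, $Q$ and $\Ont$ with at most $k$ transitive predicates is in $\F_{\omega^{2k}}$. Arities and heads are unrestricted.
\item[(c)] For $k=1$ the problem in (b) is \textsc{ExpTime}-complete.
\end{enumerate}
\end{theorem}

So a single ontology already goes beyond the Ackermann class. Every fixed ontology has multiply-recursive complexity, but no multiply-recursive bound serves for all of them. In (c) only membership is new. Hardness, for unbounded arity, is observed in \cite{BBMT}. We do not compute $c$, and (a) says nothing about small values such as $k=2$.

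Several ideas are borrowed. From \cite{FGM} we take the use of transitivity, read backwards, to duplicate atoms, and an encoding in which duplicates are harmless. Detecting losses by a final count is standard for lossy systems \cite{CS,KS}. The upper bounds use rewriting by pieces \cite{KLMT,BBMR}, pumping in the chase forest \cite{JK}, and the minimal-predecessor argument for well-structured systems \cite{ACJT,Sch}.

\section{Proof of the lower bound}

Karandikar and Schmitz \cite[Proposition~2]{KS} prove that for $j\ge2$ the following \emph{lossy rewriting problem} is $\F_{\omega^j}$-hard over an alphabet of $j+2$ letters. We are given words $w,w'$ and a finite transducer defining a relation $R$. A step leads from $u$ to $v$ if $u\sqsupseteq u'\mathrel{R}v'\sqsupseteq v$ for some $u',v'$. The question is whether $w'$ is reachable from $w$. We may assume $w\neq w'$.

We first move the transducer into the input of a fixed machine. A \emph{two-stack machine} with stack alphabet $\Lambda$ has configurations $(\sigma,s,\tau)$. Here $s$ is a state, and $\sigma,\tau\in\Lambda^*$ are the left and right stacks, both written with the top at the right end. An instruction leads from a state $s$ to a state $s'$ and applies one of the following operations to a specified stack:
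\begin{align*}
\mathrm{push}(A)&:\ \sigma\mapsto\sigma a &&\text{for some } a\in A,\\
\mathrm{pop}(W)&:\ \sigma w\mapsto\sigma &&\text{for some } w\in W,\\
\mathrm{trim}(W)&:\ \sigma aw\mapsto\sigma a &&\text{for some } aw\in W \text{ with } a\in\Lambda,\ w\neq\varepsilon.
\end{align*}
The sets $A\subseteq\Lambda$ and $W\subseteq\Lambda^+$ are finite and nonempty. During a run, any letters may be lost from the stacks at any time.

\begin{lemma}\label{machine}
Let $j\ge2$ and $|\Gamma|=j+3$. There is a two-stack machine $U$ with states $s_I,s_F$ and stack alphabet $\Lambda=\Gamma\uplus\{0,1\}\uplus\Omega$ with the following properties.
\begin{enumerate}
\item The number of states, the number of instructions, and $|\Omega|$ do not depend on $j$.
\item From an instance of lossy rewriting over $j+2$ letters one can compute in polynomial time a word $\tau_I\in\Omega^+$, of length $r$ say, as follows. Call a run from $(\varepsilon,s_I,\tau_I)$ \emph{accepting} if it ends in state $s_F$ with at least $r$ letters from $\Omega$ on the left stack. A positive instance gives a loss-free accepting run. A negative instance gives no accepting run.
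\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of the $j+2$ letters and a marker $\bot$. We first build a machine $B$ over $\Gamma$ that depends on the instance and only pushes and pops single, specified letters. Starting with empty stacks, $B$ pushes $\bot$ on both. It then pushes $w$ on the right stack, with the first letter on top, and performs one or more rounds.

In a round, $B$ simulates an accepting run of the transducer, popping the input from the right stack and pushing the output on the left. It pops $\bot$ from the right stack and pushes it back. Then it moves letters from left to right until it pops $\bot$ from the left stack, and pushes that back too. During a round it may also discard top letters other than $\bot$. After any round it may pop $w'$ from the right stack and enter its final state.

Every rewriting step can be performed by a loss-free round. Every completed round, with or without losses, performs a rewriting step. Hence $B$ reaches its final state without losses on a positive instance, and cannot reach it on a negative one.

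Give the letters $\gamma\in\Gamma$ distinct binary codes $\code(\gamma)$ of equal length, and put $W=\{\gamma\,\code(\gamma):\gamma\in\Gamma\}$. Fix a nondeterministic linear bounded automaton, with tape alphabet $\Omega$, that interprets machines such as $B$. Its tape holds a description of $B$ between two end markers, with letters written as codes. It keeps a mark on the current state of $B$, repeatedly chooses an instruction from that state, and issues commands for the stack concerned:
\begin{itemize}
\item to push $\gamma$: $\mathrm{push}(\Gamma)$, then push the bits of $\code(\gamma)$ one by one, then $\mathrm{trim}(W)$;
\item to pop $\gamma$: push the bits of $\code(\gamma)$ one by one, then $\mathrm{pop}(W)$.
\end{itemize}
It issues commands for the left stack only while scanning the left marker, and symmetrically for the right. When $B$ reaches its final state, the automaton walks to the right marker and accepts. There are five commands per stack and the bits are read off the tape, so one automaton serves for all $\Gamma$.

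The machine $U$ keeps the state of this automaton and the scanned cell in its control. The cells to the left and to the right of the head lie on top of the respective stacks, above the stack contents of $B$. A move of the head pushes one cell and pops one cell. When a command is issued, the stack concerned holds no cells, and $U$ executes the command directly. Let $s_I$ be the initial state at the left marker, $\tau_I$ the rest of the tape reversed, and $s_F$ the accepting state at the right marker. Property~1 is clear, and a loss-free run of $B$ to its final state gives a loss-free accepting run of $U$.

Now take any accepting run of $U$. The stacks initially hold $r$ cells, and neither a head move nor a command increases this number. So no cell is lost, and the automaton works correctly. Suppose the commands for pushing $\gamma$ start on a stack $\sigma\in\Gamma^*$. When $\mathrm{trim}(W)$ is executed, the stack is a subword of $\sigma\gamma'\code(\gamma)$ for some $\gamma'$, and it ends with a word of $W$. Since codes have equal length, that word is $\gamma\,\code(\gamma)$. What remains is a subword of $\sigma\gamma'$ ending in $\gamma$, hence a subword of $\sigma\gamma$. In the same way, the commands for popping $\gamma$ leave some $\sigma'$ with $\sigma'\gamma\sqsubseteq\sigma$. We obtain a run of $B$, possibly with losses, to its final state.
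\end{proof}

We represent configurations of $U$ by words, and words by path-shaped queries. The letters are the elements of $\Lambda$, a separator $\#$, the states of $U$, one letter $p$ for each push instruction, and two letters $\fin$ and $\tick$.

Choose $j$ odd and group the letters of $\Gamma$ into pairs $\gamma,\bar\gamma$. Each pair shares one transitive predicate $T$: the atom $\gamma(x,y)$ stands for $T(x,y)$, and $\bar\gamma(x,y)$ stands for $T(y,x)$. Every other letter is a binary predicate of its own, and is transitive unless it is $\fin$ or $\tick$. By Lemma~\ref{machine} there are $|\Gamma|/2+c_0$ transitive predicates, for an absolute constant $c_0$.

For a word $u=d_1\cdots d_\ell$ put
\[
u(x,y)\;=\;\exists z_1\dots z_{\ell-1}\;\; d_1(x,z_1)\wedge d_2(z_1,z_2)\wedge\dots\wedge d_\ell(z_{\ell-1},y).
\]
For $\sigma=a_1\cdots a_n\in\Lambda^*$ put $\enc\sigma=\#a_1\#\cdots a_n\#$. The configuration $(\sigma,s,\tau)$ is represented by $\enc\sigma\,s\,\enc\tau^{R}\,\tick^r$, where $R$ reverses the order of the letters. Let $w_I$ represent the initial configuration. The query is $Q=w_I(\mathsf a,\mathsf b)$ and the database is $D=\{\fin(\mathsf a,\mathsf b)\}$; see Figure~\ref{fig}. The ticks cannot be duplicated or lost, and they carry out the final count.

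\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={draw,circle,inner sep=2pt}]
\node[v] (n0) at (0,0) {$\mathsf a$};
\node[v] (n1) at (1.2,0) {};
\node[v] (n2) at (2.4,0) {};
\node[v] (n3) at (5,0) {};
\node[v] (n4) at (7,0) {$\mathsf b$};
\draw[->] (n0) -- node[above] {$\#$} (n1);
\draw[->] (n1) -- node[above] {$s_I$} (n2);
\draw[->,dashed] (n2) -- node[above] {$\enc{\tau_I}^R$} (n3);
\draw[->,dashed] (n3) -- node[above] {$\tick^r$} (n4);
\node[v] (d0) at (8.7,0) {$\mathsf a$};
\node[v] (d1) at (10.3,0) {$\mathsf b$};
\draw[->] (d0) -- node[above] {$\fin$} (d1);
\end{tikzpicture}
\caption{The query $Q$ and the database $D$. Dashed arrows are paths.}
\label{fig}
\end{figure}

We write $u\Rightarrow d$ for the linear TGD $d(x,y)\to u(x,y)$, because it allows a factor $u$ of the query to be rewritten into the letter $d$. Transitivity allows the \emph{split} $d\Rightarrow dd$ for every letter except $\fin$ and $\tick$. In the rules below, $\lambda$ and $\rho$ range over $\Lambda\cup\{\#\}$. For every state $s$ we have
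\begin{equation}\label{sep}
\lambda\,s\Rightarrow\#,\qquad s\,\rho\Rightarrow\#.
\end{equation}
An instruction from $s$ to $s'$ on the left stack contributes, according to its operation,
\begin{align}
\mathrm{pop}(W)&: && \enc w\,s\,\rho\Rightarrow s' && (w\in W),\label{pop}\\
\mathrm{trim}(W)&: && a\,\enc w\,s\,\rho\Rightarrow s' && (aw\in W),\label{trim}\\
\mathrm{push}(A)&: && \lambda\,s\,\rho\Rightarrow p,\quad \#\,p\Rightarrow a,\quad \lambda\,p\,\rho\Rightarrow s' && (a\in A),\label{push}
\end{align}
where $p$ is the letter of this instruction. For the right stack, the left-hand sides are reversed. Finally, for $a\in\Omega$ we have
\begin{equation}\label{final}
\lambda\,s_F\,\rho\Rightarrow\fin,\quad \lambda\,\fin\Rightarrow\fin,\quad \fin\,\rho\Rightarrow\fin,\quad \#\,a\,\fin\,\tick\Rightarrow\fin.
\end{equation}
This ontology $\Ont$ depends only on $j$. We claim that $D,\Ont\models Q$ exactly when the instance is positive.

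\medskip
First, let the instance be positive, and take a loss-free accepting run. It suffices to rewrite $w_I$ into $\fin$. Before applying a rule, we split those end letters of its left-hand side that we want to keep. The operations on the left stack are then simulated as follows, with the rest of the word unchanged:
\begin{align*}
\enc{\sigma w}\,s&\Rightarrow^*\enc\sigma\,s',\\
\enc{\sigma aw}\,s&\Rightarrow^*\enc\sigma\,a\,s'\Rightarrow^*\enc{\sigma a}\,s',\\
\enc\sigma\,s&\Rightarrow^*\enc\sigma\,p\Rightarrow^*\enc\sigma\,a\,p\Rightarrow^*\enc\sigma\,a\,s'\Rightarrow^*\enc{\sigma a}\,s'.
\end{align*}
The last steps of the second and third lines use \eqref{sep}. The right stack is symmetric. At the end of the run, the rules \eqref{final} introduce $\fin$, erase the right stack, and then erase the left stack while cancelling $r$ of its letters from $\Omega$ against the ticks.

\medskip
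Second, let the instance be negative. For $\sigma=a_1\cdots a_n$ put $L(\sigma)=\#^*a_1^*\#^*\cdots a_n^*\#^*$. This language is closed under subwords, splits, and appending $\#$. Letters separated by $\#$ come from different starred factors, so for nonempty $w$,
\begin{equation}\label{cut}
u\,\enc w\in L(\sigma)\quad\text{implies}\quad u\in L(\sigma')\text{ for some $\sigma'$ with }\sigma'w\sqsubseteq\sigma .
\end{equation}
Let $X$ consist of the following words, where $i\ge0$.
\begin{enumerate}
\item[(i)] $u\,s^i\,v^R\,\tick^r$, where $(\sigma,s,\tau)$ is reachable, $u\in L(\sigma)$ and $v\in L(\tau)$.
\item[(ii)] $u\,p^i\,v^R\,\tick^r$, where $p$ belongs to an instruction $\mathrm{push}(A)$ from $s$ on the left stack, $(\sigma,s,\tau)$ is reachable, $u\in L(\sigma)a^*$ for some $a\in A$, and $v\in L(\tau)$; and symmetrically for the right stack.
\item[(iii)] $u\,\fin\,v\,\tick^i$, where $v\in(\Lambda\cup\{\#\})^*$ and $u\in L(\sigma)$ for some $\sigma$ with fewer than $i$ letters from $\Omega$.
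\end{enumerate}
Then $w_I\in X$ and $\fin\notin X$. The set $X$ is closed under splits and under deleting letters of $\Gamma$. We check that it is closed under the rules, considering only the left stack.

Case 1: rule \eqref{sep}. It removes one $s$ and replaces the last letter of $u$ by $\#$. Form (i) is preserved.

Case 2: rule \eqref{pop} or \eqref{trim}. The rule reads both neighbours of $s$, so $i=1$. For \eqref{pop} we have $u=u'\enc w$. By \eqref{cut}, $u'\in L(\sigma')$ with $\sigma'w\sqsubseteq\sigma$, and $(\sigma',s',\tau)$ is reachable. For \eqref{trim} we have $u=u'a\enc w$. Apply \eqref{cut} and drop everything after the letter matched by $a$. This gives $u'\in L(\sigma'a)$ with $\sigma'aw\sqsubseteq\sigma$, and $(\sigma'a,s',\tau)$ is reachable. In both cases the result has form (i).

Case 3: rules \eqref{push}. The first needs $i=1$ and leads from (i) to (ii). The second needs $u$ to end in $\#$. Then $u\in L(\sigma)$, so (ii) is preserved. The third needs $i=1$ and leads from (ii) to (i), because $L(\sigma)a^*\subseteq L(\sigma a)$.

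Case 4: rules \eqref{final}. The first leads from (i) to (iii), because there is no accepting run. The next two clearly preserve (iii). The last removes one tick, and by \eqref{cut} with $w=a$ it also allows us to remove a letter of $\Omega$ from $\sigma$.

It remains to pass from words to entailment. This needs care, since a path with atoms in both directions can fold when it is mapped into a head. We show by induction that no structure obtained from $D$ by finitely many forward rule applications, with fresh witnesses, has a walk from $\mathsf a$ to $\mathsf b$ labelled by a word of $X$. In $D$ the only such label could be $\fin$. If the last application was of transitivity, we replace each use of the new fact by its two premises, which is a split.

Suppose the last application was of a TGD $u\Rightarrow d$. It added a path labelled $u$, with fresh inner elements, parallel to an old $d$-fact. Consider an excursion of the walk into this path, from one of its ends to the next visit of an end. An edge can be crossed backwards only if its letter is in $\Gamma$. Since $u$ contains a letter outside $\Gamma$, the excursion does not lead from the end of the path to its start. If it returns to the end where it began, it crosses each of its edges in both directions. It then reads only letters of $\Gamma$, and we delete it. If it leads from the start to the end, it reads $u$ with some letters of $\Gamma$ inserted. We delete those and rewrite $u$ into $d$. After treating all excursions we have a walk in the previous structure with a label in $X$, contrary to the induction hypothesis.

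An entailed query holds after finitely many rule applications. Since $w_I\in X$, the query $Q$ is not entailed. This proves the claim.

\medskip
To obtain Theorem~\ref{main}(a), put $c=2c_0+3$ and $j=2k-c$. To shorten a rule $d_1\cdots d_\ell\Rightarrow d$ with $\ell>2$, replace it by $d_1N\Rightarrow d$ and $d_2\cdots d_\ell\Rightarrow N$ for a fresh non-transitive $N$, and repeat. This does not change which queries over the old signature are entailed. \qed

A two-atom head can in turn be replaced by one fresh ternary atom and two projections. So the same bound holds for a fixed set of single-head rules of arity at most three.

\section{Proof of the upper bound}

We use two published results. The first is that conjunctive two-way regular path queries can be answered under linear TGDs, without transitivity, in \textsc{ExpTime} \cite{BBMT}.

The second bounds bad sequences. A sequence of words $x_0,x_1,\dots$ is \emph{bad} if $x_i\not\sqsubseteq x_{i'}$ whenever $i<i'$. Fix $p\ge2$ and a strictly increasing primitive recursive function $g$ with $g(x)>x$. Bad sequences over $p$ letters with $|x_i|<g^i(n)$ have length at most $F_{h,\omega^{p-1}}((p-1)n)$ \cite[Eq.~(37) and Lemma~5.1]{SS}. Here $F_{h,\alpha}$ is the fast-growing hierarchy with base function $h(x)=x\,g(x)$. If $n$ is elementary in the input size, then nondeterministic time primitive recursive in this bound stays within $\F_{\omega^{p-1}}$ \cite[Corollary~4.3 and Lemma~4.6]{Sch}. Our aim is therefore to describe rewritings of $Q$ by words over $2k+1$ letters.

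We may assume that $Q$ has no constants: mark each of them in $D$ with a fresh unary predicate, and use a marked variable in $Q$. We may also assume that each head is a single atom, at the cost of fresh non-transitive predicates.

For a set of facts $E$, let $E^+$ be its closure under transitivity, and let $\ch(E)$ be its chase under $\Sigma$ alone. We view the chase as a forest. The roots are labelled by the facts of $E$. A node has one child for each rule matching its label, and the child is labelled by the head with fresh nulls. An element occurring both inside and outside the subtree of a node occurs in the label of that node. A bijective renaming of one label into another extends to an isomorphism of their subtrees.

A \emph{soft query} is a finite multiset of atoms in which some atoms with transitive predicates are \emph{optional}. All other atoms are \emph{mandatory}. It \emph{holds} in a structure if it can be satisfied with each optional atom $T(x,y)$ read as $T(x,y)\vee x=y$. To \emph{contract} an atom $T(x,y)$ is to delete it and identify $x$ with $y$. An \emph{instance} of a soft query is the database obtained by contracting some optional atoms and regarding the variables as elements.

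Write $P\leadsto P'$ if $P$ holds in $\ch(E^+)$ for every instance $E$ of $P'$. A \emph{witness} is a sequence
\[
Q=P_0\leadsto P_1\leadsto\dots\leadsto P_N
\]
in which all atoms of $P_0$ are mandatory and $P_N$ holds in $\ch(D)$. Suppose $P\leadsto P'$ and $P'$ holds in a model of $\Ont$. Then some instance $E$ of $P'$ maps homomorphically into the model. So does $\ch(E^+)$, and hence $P$ holds there. Thus a witness implies $D,\Ont\models Q$.

Let $\Delta$ contain letters $T$ and $T^-$ for each transitive $T$, so that $|\Delta|\le2k$. A \emph{skeleton} $S$ consists of mandatory atoms and a list of pairs of variables $(u_1,v_1),\dots,(u_m,v_m)$. For $\bar w\in(\Delta^*)^m$, the soft query $S[\bar w]$ adds a \emph{thread} from each $u_i$ to $v_i$. This is a path of optional atoms spelling $w_i$, with fresh inner variables, where $T^-$ denotes a reversed atom. An empty thread identifies its ends.

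Write $S[\bar w]\le S[\bar w']$ if $w_i\sqsubseteq w_i'$ for all $i$. The smaller query arises from the larger by contractions. So the larger holds wherever the smaller does, and every instance of the smaller is an instance of the larger. In particular, $P\leadsto P'$ remains true when $P'$ is decreased.

\begin{lemma}\label{shape}
If $D,\Ont\models Q$, there is a witness in which every query has a skeleton of size $O(|Q|)$. Suppose in addition that $T$ is the only transitive predicate and that $\ch(\{T(0,1)\})$ has no directed $T$-path from $1$ to $0$. Then in each query of this witness, the threads together have at most $2|Q|$ changes of letter.
\end{lemma}

\begin{proof}
Let $I_0=\ch(D)$. To get $I_t$, choose a transitive $T$ and a nonempty directed $T$-path in $I_{t-1}$, say from $a$ to $b$, and add $\ch(\{T(a,b)\})$ with fresh nulls. By linearity each $I_t$ satisfies $\Sigma$. If the choices are fair, the union is a model of $D$ and $\Ont$. So $Q$ maps homomorphically into some $I_t$.

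\emph{The rewriting.} We maintain an ordinary query $P$, viewed as a multiset of atoms, and a homomorphism $h$ from $P$ into some $I_t$. Atoms carry sets of \emph{colours}. Initially $P=Q$, and each atom has a colour of its own.

Take $t$ least with $h(P)\subseteq I_t$, and stop if $t=0$. Otherwise let $T,a,b$ be as in the definition of $I_t$. Pick an atom whose image is not in $I_{t-1}$. Let $H$ consist of the atoms connected to it through variables mapped to the new nulls of $I_t$. Then $H$ is connected, and $h$ maps it into the new copy of $\ch(\{T(a,b)\})$. A \emph{port} is a variable of $H$ that also occurs outside $H$. Every port is mapped to $a$ or $b$.

Delete $H$. Merge the ports mapped to $a$ into a variable $x$, and those mapped to $b$ into a variable $y$. Take a fresh variable where there is no such port, and take $x=y$ if $a=b$. Then proceed as follows.

Case 1: $a=b$, and every colour has a carrier outside $H$. Add nothing.

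Case 2: $a\ne b$, and either no port is mapped to $b$ and an atom $T(x,v)$ remains, or no port is mapped to $a$ and an atom $T(v,y)$ remains. Add nothing, and call one such atom the \emph{heir}.

Case 3: otherwise. Add a directed $T$-path from $x$ to $y$ with fresh inner variables, and let $h$ map it onto the chosen path in $I_{t-1}$. Its atoms are the heirs.

Each heir receives all colours occurring in $H$. Finally, we \emph{prune}. While some transitive atom has a variable with no other occurrence and is not the sole carrier of any colour, we contract that atom, keeping the image of its other variable.

Each step reduces the number of atoms mapped outside $I_{t-1}$. So the process ends with a query that maps into $\ch(D)$. Three properties are preserved throughout. Every colour has a carrier. Every non-transitive atom is the sole carrier of its colour. Every connected component contains all carriers of some colour.

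\emph{The mandatory atoms.} In the last query choose one carrier of each colour, and trace these choices backwards. If the chosen carrier existed and had this colour before an operation, keep it. Otherwise it is an heir, and we choose a carrier of this colour in $H$. In each query, declare the chosen atoms mandatory and the others optional.

Sole carriers are mandatory. This covers all atoms of $Q$ and all non-transitive atoms. Pruned atoms are optional. Mandatory atoms outside $H$ stay mandatory. If $H$ contains a mandatory atom, then some heir is mandatory.

Let $P'$ be the result of a step on $P$, before pruning. Let $E$ be an instance of $P'$, and map the atoms of $P$ outside $H$ to $E$ in the natural way. If no heir survives in $E$, then all atoms of $H$ are optional and all ports have the same image. We map every variable of $H$ to that one element. If some heir survives, then $E^+$ has a fact $T(a',b')$ such that the ports over $a$ go to $a'$ and those over $b$ go to $b'$, with $a'=b'$ if $a=b$. We map $H$ through the resulting homomorphism $\ch(\{T(a,b)\})\to\ch(E^+)$. Thus $P\leadsto P'$. Pruning only removes instances, so the pruned queries form a witness.

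\emph{The number of cycles.} Consider the incidence multigraph of $P$. Its nodes are the atoms and the variables, and it has one edge for each argument position. Let $Z(P)$ be its cycle space, that is, the $\mathbb{Z}_2$-space of edge sets with all degrees even. We claim that $Z(P)$ is spanned by at most $|Q|$ vectors together with one vector $z_i$ for each colour $i$, where $z_i$ uses only carriers of $i$. Initially take $z_i=0$. Pruning does not change the cycle space.

For a step define a linear map $\varphi\colon Z(P)\to Z(P')$. It deletes the edges of $H$. In Case~3 with $a\neq b$, it then adds the new path if $x$ is left with odd degree. This map vanishes on vectors inside $H$. It preserves the property of using only carriers of $i$, because the path is added only to vectors that meet $H$.

Since $H$ is connected, every set of ports of even size is the set of odd-degree nodes of some edge set in $H$. Hence $\varphi$ is onto, except in Case~3 with $a=b$. There $Z(P')$ is spanned by the image of $\varphi$ and the new closed path. But then Case~1 did not apply, so $H$ contains all carriers of some colour $i$, and $\varphi(z_i)=0$. We take the closed path as the new $z_i$. All other spanning vectors are replaced by their images. This proves the claim, so $\dim Z(P)=O(|Q|)$.

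\emph{The skeleton.} Take a pruned query. It has at most one mandatory atom per colour, and each of them is binary or comes from $Q$. Mark their $O(|Q|)$ variables in the multigraph formed by the optional atoms. Every component of this multigraph has a marked vertex. By pruning, unmarked vertices have degree at least two. Suppress the unmarked vertices of degree two.

Let the result have $e$ edges, $\mu$ marked vertices and $\nu$ unmarked ones. Then $3\nu\le2e$ and $e\le\mu+\nu+\dim Z(P)$. Hence $e=O(|Q|)$. These edges are the threads.

\emph{One transitive predicate.} Assume the additional hypothesis. Call a set $R$ of variables \emph{absorbing} if every variable has a directed $T$-path, possibly empty, to $R$. Initially there is such a set of size at most $|Q|$. We show that no operation increases the least size.

Pruning, Cases 1 and 2, and Case~3 with $a=b$ merge a set of variables into one, delete atoms among them, and possibly attach a closed directed path. The image of $R$ remains absorbing.

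Consider Case~3 with $a\neq b$. If $R$ contains variables of $H$, replace them by $y$. By hypothesis, $H$ has no directed $T$-path from a port over $b$ to a port over $a$. So each passage of a directed path through $H$, from port to port, can be omitted or replaced by the new path. A path ending at a variable of $H$ can be redirected to $y$. Thus all surviving variables still reach the set, and all variables of the new path reach $y$.

The only remaining danger is that $y$ is fresh and $R$ contains no variable of $H$. But then a path from $H$ to $R$ leaves $H$ through an atom $T(x,v)$, and Case~2 would have applied.

A variable without outgoing $T$-atoms lies in every absorbing set, so there are at most $|Q|$ such variables. Symmetrically, at most $|Q|$ variables have no incoming $T$-atom. Every change of letter in a thread occurs at a variable of one of these two kinds.
\end{proof}

The threads in Lemma~\ref{shape} can be arbitrarily long. The next lemma shows that a match in a linear chase needs only a bounded part of them.

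\begin{lemma}\label{short}
Let $E$ be a finite database. If $S[\bar w]$ holds in $\ch(E)$, then so does some $S[\bar w']\le S[\bar w]$ whose size is at most doubly exponential in $|S|+|E|+|\Sigma|$.
\end{lemma}

\begin{proof}
Take a minimal $P\le S[\bar w]$ that holds in $\ch(E)$, by a map $h$. Different positions along a thread have different images, since otherwise we could contract the segment between them. So every atom is mapped to a fact, and we \emph{place} it at a node with that label. Moreover, the variables mapped into any set of $e$ elements have $O(e\,|S|)$ occurrences in $P$.

For a node $\alpha$, group the atoms placed in its subtree by connectivity through variables whose images are not in the label of $\alpha$. Call the groups \emph{parts at $\alpha$}. Call those variables of a part \emph{hidden}, and its other variables \emph{exposed}. A hidden variable occurs only in its part.

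There are polynomially many parts at the roots, since each is a component of $P$ or contains a variable mapped to an element of $E$. A part at $\alpha$ with at least two atoms lies in the subtree of a single child $\beta$, and is a union of parts at $\beta$. If there are several of them, each contains a variable mapped into the label of $\beta$, so again there are polynomially many. The parts thus form a forest with polynomial branching, whose leaves are the atoms of $P$. It suffices to show that a branch contains at most exponentially many different sets of atoms.

Let $Y$ be a part at $\alpha$ with at least two atoms. If no variable of $S$ is hidden in $Y$, then $Y$ is a segment of a thread with just its two ends exposed. Otherwise $Y$ consists of
\begin{itemize}
\item the mandatory atoms containing a variable hidden in $Y$;
\item the threads whose variables are all hidden in $Y$;
\item \emph{legs}, each running from a thread end hidden in $Y$ to the first exposed variable on that thread.
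\end{itemize}
The \emph{profile} of $Y$ records the label of $\alpha$ up to renaming, the hidden variables of $S$, and the completely hidden threads. It also records where in the label of $\alpha$ the following are mapped: the two ends of the segment, in order; the exposed end of each leg; and the exposed variables of the mandatory atoms. There are exponentially many profiles.

Suppose that $Y\supsetneq Y'$ lie on one branch, at nodes $\alpha$ and $\alpha'$, and have the same profile. Every variable hidden in $Y'$ is hidden in $Y$. So $Y\setminus Y'$ consists of end portions of the segment, or of the legs. Contract these portions. Map $Y'$ by $h$ followed by the isomorphism from the subtree of $\alpha'$ to that of $\alpha$, and keep $h$ outside $Y$.

Each exposed variable of $Y'$ now coincides with the corresponding exposed variable of $Y$. The two maps agree on it because the profiles are equal. So a strictly smaller query holds in $\ch(E)$, a contradiction.
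\end{proof}

We can now prove Theorem~\ref{main}(b). Up to renaming, there are exponentially many skeletons $S_0,\dots,S_K$ of the size given by Lemma~\ref{shape}. By adding pairs $(u,u)$ with empty threads, we may assume that all have the same number $m$ of threads. Suppose $D,\Ont\models Q$, and take a shortest witness $P_0,\dots,P_N$ over these skeletons.

Shrink its queries from last to first. For $P_N$, apply Lemma~\ref{short} to $D$. Once $P_{i+1}$ has been shrunk, apply the lemma to $P_i$ and $E^+$ for each instance $E$ of $P_{i+1}$. Keep the letters of $P_i$ that are retained for at least one $E$. The sequence remains a witness, and $P_0$ is unchanged. Now $|P_N|$ is elementary in the input size, and $|P_i|$ is elementary in $|P_{i+1}|$ and the input size.

If $P_{i'}\le P_i$ for some $1\le i<i'$, then $P_{i-1}\leadsto P_{i'}$, which gives a shorter witness. So this never happens. Fix a letter $T\in\Delta$ and encode $S_\ell[\bar w]$ by the word
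\[
T^{\ell}\ \$\ T^{K-\ell}\ \$\ w_1\ \$\cdots\$\ w_m .
\]
All encodings have the same number of separators. Hence one is a subword of another only if the skeletons are equal and the queries are related by $\le$. The encodings of $P_N,\dots,P_1$ therefore form a bad sequence over $2k+1$ letters. Their lengths are bounded by $g^i(n)$, for a fixed elementary $g$ and an $n$ elementary in the input size.

The bound quoted above, with $p=2k+1$, now limits $N$. The size of the whole witness is primitive recursive in that bound. An algorithm guesses a witness within this size, and verifies it by going through all instances and answering queries under $\Sigma$ alone. This places the problem in $\F_{\omega^{2k}}$. \qed

\section{Proof for one transitive predicate}

Let $T$ be the only transitive predicate. Using \cite{BBMT}, we first test in exponential time whether $\ch(\{T(0,1)\})$ has a directed $T$-path from $1$ to $0$. The answer determines a \emph{compression} $\widehat P\le P$ of each query $P=S[\bar w]$, and a \emph{loose} reading of optional atoms.

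Case 1: there is no such path. Compress each maximal block of equal letters in a thread to one letter. Read an optional atom loosely as the regular path query $T^*$.

Case 2: there is such a path. Then $T$ is symmetric in every model of $\Ont$. Compress each nonempty thread to its first letter. Read an optional atom loosely as $(T+T^-)^*$.

In both cases, $\widehat P$ holds loosely wherever $P$ holds. In models of $\Ont$, the loose reading agrees with the original one. Define a \emph{loose witness} like a witness, but using the loose reading in $\ch(E^+)$ and in $\ch(D)$.

First, suppose that there is a loose witness. Since the two readings agree in models of $\Ont$, the argument given for witnesses shows that $D,\Ont\models Q$.

Second, suppose that $D,\Ont\models Q$, and take the witness of Lemma~\ref{shape}. Since $\widehat P_{i+1}\le P_{i+1}$, we have $P_i\leadsto\widehat P_{i+1}$. Hence $Q=\widehat P_0,\widehat P_1,\dots,\widehat P_N$ is a loose witness. By Lemma~\ref{shape}, all its queries have size $O(|Q|)$.

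Up to renaming there are exponentially many soft queries of this size, and each has exponentially many instances. Whether one of them holds loosely in $\ch(E^+)$ or in $\ch(D)$ is decided in exponential time by \cite{BBMT}. So we can build the graph of all loose steps between these queries, and search it for a loose witness, in exponential time. Together with the hardness observed in \cite{BBMT}, this proves Theorem~\ref{main}(c). \qed

\end{document}
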